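\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1.08in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cp}{\{0,1\}^\infty}
\newcommand{\fs}{\{0,1\}^{*}}
\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathbb N}

\title{Recovering a Reflective Class from One of Its Predictors\\
{\small Bounded Regret Always Suffices, and No Unbounded Rate Does}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

A predictor that competes with every hypothesis in a class must carry some information about all of them. In reflective Solomonoff induction it makes sense to ask for this information back. A reflective oracle $O$ answers questions about the output probabilities of machines that themselves call $O$ \cite{FTC}. The measures obtained from these machines form a countable class $\M^O$. It contains an optimal predictor $\xi^O$, meaning a member whose log-loss regret against each member is bounded \cite{FST,LTF,Wyeth}.

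Kusum \cite{Kusum} derives guarantees for incomplete models and calibration from the fact that every measure computable from the forecasts of $\xi^O$ lies in $\M^O$ again. That paper then turns to the converse. A predictor \emph{presents} a class if the measures computable from its forecasts are exactly the members of the class. By writing every hypothesis into the forecasts at reserved histories, \cite[Theorem~3.2]{Kusum} produces one optimal predictor that presents $\M^O$. It is left open whether $\xi^O$ itself does so, and whether some optimal predictor does not. We answer both questions and determine which regret guarantees force a member of a reflective class to present it.

We begin with a lower bound. For every reflective oracle there is one hypothesis in $\M^O$ that defeats all full-support predictors that fail to compute the class. Under this hypothesis, each such predictor almost surely makes infinitely many errors of size at least $1/2$, and its regret tends to infinity. Hence every optimal predictor presents its class, with no need for reserved histories.

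Our main result shows that bounded regret cannot be relaxed to any unbounded rate. Given a nondecreasing unbounded function $r$, however slow, we construct reflective oracles $P$ and $O$ and a constant $c>0$ with
\[
\M^P\subsetneq\M^O
\qquad\text{and}\qquad
\xi^P(\sigma)\geq c\,2^{-r(|\sigma|)}\,\xi^O(\sigma)\quad\text{for all }\sigma .
\]
Thus $\xi^P$ belongs to $\M^O$ and has regret at most $r(n)+O(1)$ against each of its members, yet it presents only the smaller class. In fact one $P$ works for continuum many different classes $\M^O$, so the forecasts do not even determine the class. The oracles depend on $r$. When $r$ is computable, $P$ and one of the oracles $O$ can be chosen limit computable. For the oracles we construct, recovery is also nonuniform at bounded regret: among members of $\M^O$ that lose at most one bit to $\xi^O$, the shortest program recovering $\xi^O$ can be arbitrarily long.

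The difficulty is to keep the predictor inside the class. For predictors outside it and computable rates, a standard compactness argument hides every noncomputable hypothesis. A member with sublinear regret, however, computes every binary sequence and every single real number that the oracle computes, so the hidden information can be neither. We hide one point from each of infinitely many antipodal pairs, on spheres of growing dimension. To keep the oracle's own machines from revealing these choices, we replace the usual fixed-point proof that reflective oracles exist by an argument of Borsuk--Ulam type.

Apart from \cite{Kusum}, the closest earlier work concerns Miller's continuous degrees \cite{Miller}, which compare sequences of reals by what all of their names compute. Day and Miller \cite{DayMiller} show that the atoms of a neutral measure are exactly the sequences it computes, an analogue of presentation for deterministic hypotheses; see \cite{Canel} for a recent treatment of neutral measures. Miller constructs \emph{incomparable} continuous degrees that compute the same binary sequences. Our oracles give \emph{strictly comparable} degrees with this property, which to our knowledge is new.

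The rest of this section fixes notation. Section~2 proves the lower bound and identifies what a member with sublinear regret must compute. Section~3 proves a symmetric fixed-point theorem and uses it to build the oracles. The appendix treats predictors outside the class.

\subsection{Preliminaries and Notation}

\textit{Measures and Regret.} Measures are probability measures on $\cp$. We write $\mu(\sigma)$ for the mass of the cylinder of $\sigma\in\fs$, and $\alpha_{1:n}$ and $\alpha_{<n}$ for the first $n$ and $n-1$ bits of $\alpha$. The point mass at $\alpha$ is $\delta_\alpha$. A \emph{predictor} is a measure with full support. A \emph{rate} is a nondecreasing unbounded function $r:\N\to\N$, where $0\in\N$. A predictor $\rho$ has \emph{regret $r$} on a class if for each member $\nu$ there is $c_\nu>0$ with $\rho(\sigma)\geq c_\nu2^{-r(|\sigma|)}\nu(\sigma)$ for all $\sigma$. It \emph{dominates} the class if this holds with $r$ replaced by $0$. It is \emph{optimal} if it also belongs to the class.

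\textit{Names and Reducibility.} Let $I$ be a decidable index set. A name of $x\in[0,1]^I$ is a function $\varphi:I\times\N\to\mathbb Q$ with $|\varphi(i,n)-x_i|\leq2^{-n}$ for all $i,n$. It is \emph{strict} if all these inequalities are strict. We write $y\preceq x$ if one oracle Turing machine turns every name of $x$ into a name of $y$. The equivalence classes of $\preceq$ are the continuous degrees. Single reals and binary sequences are special cases, and the degrees of binary sequences are the Turing degrees. We identify a predictor $\rho$ with the family $(\rho(1|\sigma))_\sigma$. By full support, fixed procedures convert between names of this family and names of $(\rho(\sigma))_\sigma$.

\textit{Presentation.} The following notions are from \cite{Kusum}. A conditional presentation of $\mu$ is a family $p\in[0,1]^{\fs}$ with $p(\sigma)=\mu(1|\sigma)$ whenever $\mu(\sigma)>0$. The set $H(\rho)$ consists of the measures $\mu$ for which some program turns every name of $\rho$ into a name of a conditional presentation of $\mu$. The length of a shortest such prefix-free program is $K_\rho(\mu)$. The predictor $\rho$ presents the class $H(\rho)$.

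\textit{Reflective Oracles.} A query is a triple $(T,\sigma,p)$, where $T$ is a probabilistic oracle machine, $\sigma\in\fs$ and $p\in\mathbb Q\cap[0,1]$. An oracle $O$ assigns to each query the probability of the answer $1$. Let $\lambda_T^O(a|\sigma)$ be the probability that $T$ outputs $a$ on input $\sigma$. The oracle is \emph{reflective} if there are numbers $q^O_{T,\sigma}$ with
\[
\lambda_T^O(1|\sigma)\leq q^O_{T,\sigma}\leq1-\lambda_T^O(0|\sigma),
\qquad
O(T,\sigma,p)=\begin{cases}1,&p<q^O_{T,\sigma},\\0,&p>q^O_{T,\sigma}.\end{cases}
\]
The completion $\bar\lambda_T^O$ is the measure with conditional presentation $(q^O_{T,\sigma})_\sigma$. The class $\M^O$, written $\M^O_{\mathrm{refl}}$ in \cite{Kusum}, is the set of all completions. The complexity $K(\nu)$ is the least prefix complexity of an index of a machine with completion $\nu$. A machine can approximate $q^O$ by binary search and can sample any conditionals that it can approximate \cite[Theorems~8 and~9]{Wyeth}. Therefore
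\begin{equation}
\label{eq:class}
\nu\in\M^O\iff\nu\text{ has a conditional presentation }p\preceq q^O .
\end{equation}
Moreover, $H(\rho)\subseteq\M^O$ for all $\rho\in\M^O$ \cite[Proposition~2.3]{Kusum}.

Enumerate the machines as $T_1,T_2,\dots$ and put $\xi^O=\sum_{e\geq1}2^{-e}\bar\lambda^O_{T_e}$. This mixture has full support, and a procedure independent of $O$ computes it from $q^O$. So it is optimal, and there is a single machine $T_\xi$ with $\bar\lambda^O_{T_\xi}=\xi^O$ for every reflective $O$. The predictor of \cite{Kusum} uses other weights, but any two optimal predictors for a class agree up to a constant factor.

\section{Regret and Recoverability}

Throughout this section $O$ is an arbitrary reflective oracle. We first show that a predictor with bounded regret computes all of $q^O$. We then show that a member of the class with sublinear regret still computes each real number that $q^O$ computes.

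\subsection{A lower bound on regret}

One would like to use a deterministic hypothesis that spells out the digits of the numbers $q^O_{T,\sigma}$. Digits are discontinuous, so this hypothesis is not available. We smooth the digits and apply a random shift, after which the smoothing is almost surely needed only finitely often. The use of a shift to avoid the discontinuities goes back to Miller; see \cite[Lemma~3.4]{KiharaPauly}. The decoding is a majority vote in the manner of de Leeuw, Moore, Shannon and Shapiro \cite{LMSS}.

\begin{theorem}
\label{thm:lower}
There is $\mu\in\M^O$ such that the following holds for every predictor $\rho$ with $q^O\not\preceq\rho$. For $\mu$-almost every $\alpha$, there are infinitely many $t$ with
\begin{equation}
\label{eq:error}
\mu(\alpha_t|\alpha_{<t})=1\quad\text{and}\quad\rho(\alpha_t|\alpha_{<t})\leq\tfrac12,
\end{equation}
and $\rho(\alpha_{1:t})/\mu(\alpha_{1:t})\to0$.
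\end{theorem}

\begin{proof}
List $q^O$ as $(q_i)_{i\in\N}$, and let $k\mapsto(i_k,n_k)$ be a computable bijection from the positive integers to $\N^2$. The measure $\mu$ generates its output in blocks. Block $k$ starts with $k+2$ fair bits, read as a shift $\theta_k\in2^{-k-2}\mathbb Z\cap[0,1)$. It ends with a message of $n_k+1$ bits, generated as follows. Put $y_k=2^{n_k}q_{i_k}+\theta_k$. For $0\leq b\leq n_k$, choose uniformly computable piecewise linear functions $f_{k,b}:\mathbb R\to[0,1]$ such that $f_{k,b}$ equals the $b$-th binary digit of $w$ on
\[
[\,w+2^{-k-2},\;w+1-2^{-k-2}\,],\qquad w=0,1,\dots,2^{n_k}.
\]
Given the past, message bit $b$ is $1$ with probability $f_{k,b}(y_k)$. By \eqref{eq:class}, $\mu\in\M^O$.

Call block $k$ \emph{clean} if $y_k$ has distance at least $2^{-k-2}$ from the integers. In a clean block the message is $\lfloor y_k\rfloor$ with probability one, and
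\[
\bigl|2^{-n_k}\lfloor y_k\rfloor-q_{i_k}\bigr|\leq2^{-n_k}.
\]
At most two of the $2^{k+2}$ shifts make block $k$ unclean. By the Borel--Cantelli lemma, almost surely all but finitely many blocks are clean.

Suppose that, with positive probability, \eqref{eq:error} holds only finitely often. Then for some $k_0$ the following event $E$ has positive probability: every block $k\geq k_0$ is clean, its message is $\lfloor y_k\rfloor$, and each of its message bits has conditional $\rho$-probability greater than $1/2$. By L\'evy's zero--one law, there is a string $\tau$ consisting of $k_1\geq k_0$ complete blocks with $\mu(E|\tau)>1/2$.

We compute $q^O$ from $\tau$ and an arbitrary name of $\rho$. Given $k>k_1$, run one trial for each tuple of shifts $(\theta_{k_1+1},\dots,\theta_k)$. A trial extends $\tau$ to the end of block $k$, using its tuple at the shift positions. At each message position it searches for a bit whose conditional $\rho$-probability exceeds $1/2$ and appends that bit. If all searches halt, the trial returns $2^{-n_k}w$, where $w$ is its last message.

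Call a tuple \emph{good} if it occurs in some $\alpha\in E$ extending $\tau$. The trial for a good tuple reproduces $\alpha$ through block $k$, so it returns a value within $2^{-n_k}$ of $q_{i_k}$. Tuples are uniformly distributed under $\mu(\cdot|\tau)$, so more than half are good. Run all trials in parallel until more than half have returned values in a common closed interval of length $2^{1-n_k}$. The good trials guarantee that this happens. Any such majority contains a good trial, so each of its values is within $3\cdot2^{-n_k}$ of $q_{i_k}$. Every index $i$ occurs with arbitrarily large $n$ among the blocks $k>k_1$. Hence $q^O\preceq\rho$, contrary to the assumption.

Finally, $\rho(\alpha_{1:t})/\mu(\alpha_{1:t})$ is a nonnegative $\mu$-supermartingale and so has a finite limit almost surely. It is multiplied by at most $1/2$ at each time satisfying \eqref{eq:error}, so the limit is zero.
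\end{proof}

This settles the two questions stated after \cite[Proposition~3.1]{Kusum}.

\begin{corollary}
\label{cor:present}
If a predictor $\rho$ dominates $\M^O$, then $q^O\preceq\rho$. If in addition $\rho\in\M^O$, then
\[
H(\rho)=\M^O
\qquad\text{and}\qquad
K_\rho(\nu)=K(\nu)+O(1)\quad(\nu\in\M^O),
\]
with a constant that depends on $\rho$ and the oracle but not on $\nu$. The same conclusions hold if dominance is replaced by the assumption that, for each $\nu\in\M^O$, we have $\rho(1|\alpha_{<t})-\nu(1|\alpha_{<t})\to0$ with positive $\nu$-probability.
\end{corollary}

\begin{proof}
Either assumption contradicts the conclusion of Theorem~\ref{thm:lower}, so $q^O\preceq\rho$. Given an index of $T$, one fixed program therefore computes $(q^O_{T,\sigma})_\sigma$ from every name of $\rho$. This gives $\M^O\subseteq H(\rho)$ and $K_\rho(\nu)\leq K(\nu)+O(1)$. For $\rho\in\M^O$, the reverse inclusion is \cite[Proposition~2.3]{Kusum}. The reverse inequality is shown in the proof of \cite[Proposition~2.5]{Kusum}: a program that uses a name of $\rho$ becomes a sampler that uses $O$, at constant extra length.
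\end{proof}

\subsection{Members with sublinear regret}

The next proposition restricts the form that a counterexample at unbounded regret can take. Its proof adapts a diagonal argument from the theory of continuous degrees \cite{Miller,DayMiller}.

\begin{proposition}
\label{prop:reals}
Let $\rho\in\M^O$ be a predictor with regret $r$ on $\M^O$, where $r(n)=o(n)$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Every real $y\in(0,1)$ with $y\preceq q^O$ equals $\rho(1|\sigma)$ for some $\sigma$.
\item Every binary sequence $\beta\preceq q^O$ satisfies $\beta\preceq\rho$.
\item No binary sequence $\beta$ satisfies $\rho\preceq\beta\preceq q^O$.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that $y\preceq q^O$ differs from every forecast. Define $\alpha_t=1$ if $\rho(1|\alpha_{<t})<y$, and $\alpha_t=0$ otherwise. Each comparison is between unequal reals, so $\alpha\preceq q^O$ and $\delta_\alpha\in\M^O$. But $\rho(\alpha_{1:n})\leq\max\{y,1-y\}^n$, which contradicts the regret bound. This proves (a).

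For (b), apply (a) to $y=\frac12+\sum_{i\geq1}\beta_i4^{-i}$, any name of which computes $\beta$. For (c), suppose $\rho\preceq\beta\preceq q^O$. Then $\beta$ computes one particular name of $\rho$. Using this name, it computes shrinking nested closed intervals in $(0,1)$, the $n$-th of which omits the $n$-th forecast. Their common point contradicts (a).
\end{proof}

\section{A predictor shared by many hypothesis classes}

Let $G$ be the compact group of sign sequences $g=(g_1,g_2,\dots)$, $g_m\in\{-1,1\}$, with identity $\mathbf1$ and uniform probability measure $dg$. We seek distinct reflective oracles $O_g$ such that $\xi^{O_g}(\sigma)$ depends on only the first $r(|\sigma|)$ signs. The average $\int\xi^{O_g}\,dg$ will then have regret $r$ on every $\M^{O_g}$ while containing no information about $g$.

A machine can consult the whole oracle, so its output probabilities will ordinarily depend on all the signs. Asking that they depend on finitely many leads to more equations than unknowns. We supply the missing unknowns by letting the $m$-th sign act on a sphere, with one dimension for each extra equation that this sign creates.

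\subsection{Symmetric fixed points}

\begin{definition}
\label{def:config}
Let $J$ be a countable set with a \emph{level function} $\ell:J\to\N$ such that $J_m=\{j:\ell(j)<m\}$ is finite for every $m$. Write $[m]=\{1,\dots,m\}$. For $m\geq1$, put
\[
D_m=\{(j,S):j\in J_m,\ S\subseteq[m],\ m\in S\},
\]
and let $\mathbb S_m$ be the unit sphere in $\mathbb R^{\{0\}\sqcup D_m}$. A \emph{configuration} $\omega=(z,u)$ consists of a point $z_m\in\mathbb S_m$ for each $m\geq1$ and, for each $j\in J$, a function $u_j:G\to[0,1]$ that depends only on $g_1,\dots,g_{\ell(j)}$. The configurations form a compact metrizable space $\Omega$ in the product topology. The group $G$ acts continuously on $\Omega$: the element $g$ replaces $z_m$ by $g_mz_m$ and $u_j$ by $h\mapsto u_j(gh)$. We set $x_j(\omega)=u_j(\mathbf1)$.
\end{definition}

The point of the definition is that
\begin{equation}
\label{eq:level}
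x_j(g\omega)=u_j(g)\text{ depends on $g$ only through }g_1,\dots,g_{\ell(j)}.
\end{equation}
We will show that the numbers $x_j$ can nevertheless satisfy arbitrary fixed-point conditions along a whole orbit. The tool is the following standard parity principle. It underlies the geometric proof of the Borsuk--Ulam theorem \cite[Section~2.2]{Matousek}, and Ramos \cite{Ramos} uses an argument of this kind on products of spheres.

\begin{proposition}
\label{prop:parity}
Let a finite group $\Gamma$ act smoothly and freely on a compact manifold $X$, possibly with boundary, and linearly on a real vector space $W$ with $\dim W=\dim X$. Let $\Psi_s:X\to W$, $0\leq s\leq1$, be a homotopy of continuous equivariant maps with no zeros on $\partial X$. If $\Psi_0$ is smooth and its zeros are nondegenerate and form a single orbit, then $\Psi_1$ has a zero.
\end{proposition}

\begin{proof}
Equivariant maps are sections of the vector bundle $(X\times W)/\Gamma\to X/\Gamma$, and the section $\Psi_0$ has exactly one zero. Suppose $\Psi_1$ has none. By smooth approximation and transversality \cite[Chapters~2 and~3]{Hirsch}, we may perturb the homotopy, keeping $\Psi_0$ fixed, so that it is smooth and transverse to the zero section. A small perturbation creates no zeros at $s=1$ or over the boundary. The zero set is then a compact one-dimensional manifold with exactly one boundary point, which is impossible.
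\end{proof}

\begin{theorem}
\label{thm:fixed}
For each $j\in J$, let $a_j,b_j:\Omega\to[0,1]$ satisfy $a_j\leq b_j$, with $a_j$ lower semicontinuous and $b_j$ upper semicontinuous. Then there is $\omega\in\Omega$ such that
\begin{equation}
\label{eq:solution}
a_j(g\omega)\leq x_j(g\omega)\leq b_j(g\omega)
\qquad\text{for all }j\in J\text{ and }g\in G.
\end{equation}
\end{theorem}

\begin{proof}
For $M\geq1$, let $\Gamma_M=\{g\in G:g_m=1\text{ for all }m>M\}$. We first show that, for any continuous functions $f_j:\Omega\to[0,1]$, some configuration satisfies
\begin{equation}
\label{eq:finite}
x_j(g\omega)=f_j(g\omega)\qquad(j\in J_M,\ g\in\Gamma_M).
\end{equation}

\textit{Counting dimensions.} Let $W$ be the Euclidean space of families $v=(v_j)_{j\in J_M}$ of real functions on $\Gamma_M$, with the orthogonal action $(hv)_j(g)=v_j(hg)$. It has a basis of vectors $\chi_{j,S}$, for $j\in J_M$ and $S\subseteq[M]$. The $j$-th component of $\chi_{j,S}$ is $g\mapsto\prod_{i\in S}g_i$, and its other components vanish. Thus $h$ multiplies $\chi_{j,S}$ by $\prod_{i\in S}h_i$.

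Let $V$ be the span of the $\chi_{j,S}$ with $S\subseteq[\ell(j)]$. It consists of the families in which each $v_j$ depends only on the first $\ell(j)$ signs. Every other basis vector has $m=\max S>\ell(j)$, which says that $(j,S)\in D_m$. These other vectors are therefore indexed exactly by $D_1\sqcup\dots\sqcup D_M$. Since $\dim\mathbb S_m=|D_m|$, the manifold
\[
Y=\mathbb S_1\times\dots\times\mathbb S_M\times V
\]
has the same dimension as $W$. The group $\Gamma_M$ acts freely on $Y$, because it does so on the product of the spheres.

\textit{Two equivariant maps.} In each sphere, let $\mathbf e$ be the point whose coordinate $0$ equals $1$. Extend $(z,v)\in Y$ to a configuration $\omega(z,v)$ by setting $z_m=\mathbf e$ for $m>M$, $u_j=\max\{0,\min\{1,v_j\}\}$ for $j\in J_M$, and $u_j=0$ otherwise. This extension is continuous and commutes with $\Gamma_M$. Define $F,R:Y\to W$ by
\[
F(z,v)_j(g)=f_j\bigl(g\,\omega(z,v)\bigr),
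\qquad
R(z,v)=\sum_{m\leq M}\;\sum_{(j,S)\in D_m}
\Bigl(z_m(j,S)\prod_{i\in S\setminus\{m\}}z_i(0)\Bigr)\chi_{j,S}.
\]
The map $F$ is equivariant because $F(hz,hv)_j(g)=F(z,v)_j(hg)$. The map $R$ is equivariant because $h$ multiplies the coefficient of $\chi_{j,S}$ by $\prod_{i\in S}h_i$. Both maps are bounded. Consider
\[
\Psi_s(z,v)=v-sF(z,v)-(1-s)R(z,v).
\]
Let $X\subseteq Y$ be obtained by restricting $v$ to a closed ball about $0$ whose radius exceeds the bounds on $F$ and $R$. Then no $\Psi_s$ vanishes on $\partial X$.

\textit{The zeros of $\Psi_0$.} Since $v$ and $R(z,v)$ involve disjoint sets of basis vectors, a zero of $\Psi_0$ has $v=0$ and $R(z,v)=0$. If $z_i=\pm\mathbf e$ for all $i<m$, the coefficient of $\chi_{j,S}$ for $(j,S)\in D_m$ is $\pm z_m(j,S)$. These coefficients all vanish exactly when $z_m=\pm\mathbf e$. By induction on $m$, the zeros are the points $(\pm\mathbf e,\dots,\pm\mathbf e,0)$, which form a single orbit. Near $(\mathbf e,\dots,\mathbf e,0)$, use $v$ and the numbers $z_m(j,S)$ as coordinates. The derivative of $\Psi_0$ at that point is the identity on $V$ and sends the direction of $z_m(j,S)$ to $-\chi_{j,S}$. It is invertible, so the zeros are nondegenerate.

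By Proposition~\ref{prop:parity}, some $(z,v)$ satisfies $v=F(z,v)$. Each $v_j$ then takes values in $[0,1]$, so $u_j=v_j$, and $\omega(z,v)$ satisfies \eqref{eq:finite}.

\textit{Passing to the limit.} Choose continuous functions $a_j^M,b_j^M:\Omega\to[0,1]$ with $a_j^M\uparrow a_j$ and $b_j^M\downarrow b_j$ pointwise. Put
\[
C_M=\bigl\{\omega:a_j^M(g\omega)\leq x_j(g\omega)\leq b_j^M(g\omega)\text{ for all }j\in J_M,\ g\in\Gamma_M\bigr\}.
\]
These sets are closed and decreasing. They are nonempty by \eqref{eq:finite} with $f_j=a_j^M$, since $a_j^M\leq b_j^M$. By compactness they have a common point $\omega$, and it satisfies \eqref{eq:solution} for all $g\in\bigcup_M\Gamma_M$. This union is dense in $G$. By semicontinuity the inequalities define a closed set of elements $g$, so they hold on all of $G$.
\end{proof}

\subsection{Constructing the oracles}

We now choose the conditions $a_j,b_j$ so that a solution describes a reflective oracle at each point of its orbit, together with one further reflective oracle that is constant along the orbit.

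\begin{theorem}
\label{thm:main}
For every rate $r$ there are a constant $c>0$, a reflective oracle $P$, and reflective oracles $O_g$, $g\in G$, with the following properties.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For every $g$, we have $H(\xi^P)=\M^P\subsetneq\M^{O_g}$. In particular, $\xi^P$ belongs to $\M^{O_g}$ and does not present it.
\item For all $g$ and $\sigma$, we have $\xi^P(\sigma)\geq c\,2^{-r(|\sigma|)}\xi^{O_g}(\sigma)$. In particular, $\xi^P$ has regret $r$ on $\M^{O_g}$.
\item Continuum many of the classes $\M^{O_g}$ are distinct.
\item For every $g$ there are predictors $\rho_1,\rho_2,\ldots\in\M^{O_g}$ with $\rho_m\geq\frac12\xi^{O_g}$ and $K_{\rho_m}(\xi^{O_g})\to\infty$.
\end{enumerate}
Given any $\zeta\in[0,1]^{\N}$, we can also arrange that $\zeta\preceq q^P$. If $r$ and $\zeta$ are computable, then $P$ and $O_{\mathbf1}$ can be chosen limit computable.
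\end{theorem}

\begin{proof}
\textit{Reflectivity as a system of inequalities.} Let $I$ consist of all pairs $(T,\sigma)$ and all queries $(T,\sigma,p)$. A point $y\in[0,1]^I$ defines an oracle $O[y]$ through its query coordinates. Put
\begin{align*}
A_{T,\sigma}(y)&=\lambda_T^{O[y]}(1|\sigma),&
B_{T,\sigma}(y)&=1-\lambda_T^{O[y]}(0|\sigma),\\
A_{T,\sigma,p}(y)&=1_{\{p<y_{T,\sigma}\}},&
B_{T,\sigma,p}(y)&=1_{\{p\leq y_{T,\sigma}\}}.
\end{align*}
The probability of producing a given output within $n$ steps is a polynomial in finitely many coordinates of $y$, and it is nondecreasing in $n$. It follows that every $A_i$ is lower semicontinuous and every $B_i$ is upper semicontinuous. Also $A_i\leq B_i$. If $A_i(y)\leq y_i\leq B_i(y)$ for all $i\in I$, then $O[y]$ is reflective and $q^{O[y]}_{T,\sigma}=y_{T,\sigma}$.

Fix a machine $T_\bot$ that never halts. Since $A_{T_\bot,\sigma}=0$ and $B_{T_\bot,\sigma}=1$, the coordinates $(T_\bot,\sigma)$ are unconstrained, as noted in \cite{Wyeth}. We use them to store data in an oracle.

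\textit{The levels.} Let $J$ be the disjoint union of $I$, a copy $I'=\{i':i\in I\}$, and a set of \emph{test coordinates} $\langle m,e\rangle$ for $1\leq e\leq m$. Set
\[
\ell(T_\xi,\sigma)=r(|\sigma|)\quad\text{for }(T_\xi,\sigma)\in I,
\qquad
\ell\langle m,e\rangle=m-1,
\]
and give the remaining coordinates distinct levels by a computable enumeration. Since $r$ is a rate, every $J_m$ is finite. This fixes the space $\Omega$ of Definition~\ref{def:config}. Number the coordinates of $z_m$ as $z_m(0),\dots,z_m(|D_m|)$, and put $z_m(k)=0$ for larger $k$.

Let $\gamma_m\in G$ have its $m$-th sign equal to $-1$ and all others equal to $1$. For $\omega\in\Omega$, define $y(\omega),\bar y(\omega)\in[0,1]^I$ by
\[
y_i(\omega)=x_i(\omega),\qquad\bar y_i(\omega)=\int_Gx_{i'}(g\omega)\,dg.
\]
Let $\xi_\omega$ be the measure with conditional presentation $(y_{T_\xi,\sigma}(\omega))_\sigma$, and put
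\[
\bar\xi_\omega=\int_G\xi_{g\omega}\,dg,
\qquad
\rho_{m,\omega}=\tfrac12\bigl(\xi_\omega+\xi_{\gamma_m\omega}\bigr).
\]
All these coordinates and all cylinder values of these measures are continuous in $\omega$. Both $\bar y$ and $\bar\xi$ are invariant under $G$. By \eqref{eq:level} and the chain rule, $\xi_{g\omega}(\sigma)$ depends only on the first $r(|\sigma|)$ signs of $g$. So $\bar\xi_\omega(\sigma)$ is an average of $2^{r(|\sigma|)}$ nonnegative terms, and
\begin{equation}
\label{eq:average}
\bar\xi_\omega(\sigma)\geq2^{-r(|\sigma|)}\xi_{g\omega}(\sigma)\qquad(g\in G).
\end{equation}

\textit{The tests.} A \emph{witness} for $z_m$ is a pair $(k,\varepsilon)\in\N\times\{-1,1\}$ with $\varepsilon z_m(k)>0$. Every unit vector has a witness, and no pair is a witness for both $z_m$ and $-z_m$. Let $\pi_m(\omega)$ be the family consisting of the coordinates of $\bar y(\omega)$ and the numbers $\rho_{m,\omega}(\sigma)$, $\sigma\in\fs$. Then
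\begin{equation}
\label{eq:same}
\pi_m(\gamma_m\omega)=\pi_m(\omega).
\end{equation}
Enumerate the deterministic oracle machines as $\Phi_1,\Phi_2,\dots$. Let $U_{m,e}$ be the set of $\omega=(z,u)$ such that $\Phi_e^\varphi(m)$ outputs a witness for $z_m$ for \emph{some} strict name $\varphi$ of $\pi_m(\omega)$. This set is open. Indeed, a halting computation uses finitely many values of $\varphi$. At all nearby configurations these values extend to a strict name, and the output remains a witness. Choose a continuous function $t_{m,e}:\Omega\to[0,1]$ that is positive exactly on $U_{m,e}$.

\textit{The conditions.} Let $\kappa(\omega)\in[0,1]^{\fs}$ list, in a fixed computable order, all coordinates of $\bar y(\omega)$, all numbers $\rho_{m,\omega}(\sigma)$, and all numbers $(1+z_m(k))/2$. Similarly, let $\bar\kappa(\omega)\in[0,1]^{\fs}$ list the numbers $\bar\xi_\omega(\sigma)$ and the terms of $\zeta$. Define $a_j$ and $b_j$ by the following table, where $i$ ranges over the elements of $I$ other than the pairs $(T_\bot,\sigma)$.
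\[
\begin{array}{c|ccccc}
j&i&(T_\bot,\sigma)&i'&(T_\bot,\sigma)'&\langle m,e\rangle\\\hline
a_j(\omega)&A_i(y(\omega))&\kappa_\sigma(\omega)&A_i(\bar y(\omega))&\bar\kappa_\sigma(\omega)&t_{m,e}(\omega)\\
b_j(\omega)&B_i(y(\omega))&\kappa_\sigma(\omega)&B_i(\bar y(\omega))&\bar\kappa_\sigma(\omega)&t_{m,e}(\omega)
\end{array}
\]
Let $\omega^*$ be a solution given by Theorem~\ref{thm:fixed}, and set
\[
O_g=O[y(g\omega^*)],\qquad P=O[\bar y(\omega^*)].
\]
The first two columns show that $O_g$ is reflective and that $q^{O_g}_{T_\bot,\sigma}=\kappa_\sigma(g\omega^*)$. The bounds in the next two columns are invariant under $G$. Integrating \eqref{eq:solution} over $g$ therefore shows that $\bar y(\omega^*)$ satisfies them. So $P$ is reflective and $q^P_{T_\bot,\sigma}=\bar\kappa_\sigma(\omega^*)$. In particular, $\zeta\preceq q^P$.

Fix $g$, and write $\omega=(z,u)=g\omega^*$ and $O=O_g$, so that $\xi_\omega=\xi^O$. We use two facts about witnesses.
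\begin{enumerate}[label=(\roman*)]
\item One machine, given $m$ and any name of $q^O$, outputs a witness for $z_m$.
\item If $e\leq m$, there is a name $\varphi$ of $\pi_m(\omega)$ for which $\Phi_e^\varphi(m)$ does not output a witness for $z_m$.
\end{enumerate}
For (i), the machine searches the stored coordinates of $z_m$ until it finds a nonzero one. If (ii) failed, we would have $\omega\in U_{m,e}$. The coordinate $\langle m,e\rangle$ has level $m-1$, so \eqref{eq:level} and \eqref{eq:solution} would give
\[
t_{m,e}(\gamma_m\omega)=x_{\langle m,e\rangle}(\gamma_m\omega)=x_{\langle m,e\rangle}(\omega)=t_{m,e}(\omega)>0.
\]
Then $\gamma_m\omega\in U_{m,e}$. By \eqref{eq:same}, some name of $\pi_m(\omega)$ would make $\Phi_e$ output a witness for $-z_m$, which is not a witness for $z_m$. This contradiction proves (ii).

\textit{Proof of \textup{(a)}.} Since $\bar y(\omega)$ is stored in $q^O$, we have $q^P\preceq q^O$, and \eqref{eq:class} gives $\M^P\subseteq\M^O$. Corollary~\ref{cor:present} gives $H(\xi^P)=\M^P$. If the two classes were equal, the same corollary would give $q^O\preceq\xi^P\preceq q^P$. Now $q^P$ is part of every $\pi_m(\omega)$. By (i), a single $\Phi_e$ would then output a witness for $z_m$ from every name of $\pi_m(\omega)$, for every $m$. This contradicts (ii) once $m\geq e$.

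\textit{Proof of \textup{(b)}.} By \eqref{eq:average}, $\bar\xi_{\omega^*}$ has full support. Its cylinder values are stored in $q^P$, so it belongs to $\M^P$. Hence $\xi^P\geq c\,\bar\xi_{\omega^*}$ for some $c>0$ independent of $g$, and \eqref{eq:average} gives the claim.

\textit{Proof of \textup{(c)}.} The points $q^{O_h}$, $h\in G$, are pairwise distinct, because they store distinct sequences of unit vectors. If $\M^{O_h}=\M^O$, then $q^{O_h}\preceq\xi^O$ by Corollary~\ref{cor:present}. Only countably many points reduce to $\xi^O$. So each class arises from only countably many $h$.

\textit{Proof of \textup{(d)}.} Put $\rho_m=\rho_{m,\omega}$. Then $\rho_m\geq\frac12\xi^O$, so $\rho_m$ has full support. Its cylinder values are stored in $q^O$, so $\rho_m\in\M^O$. If $K_{\rho_m}(\xi^O)$ did not tend to infinity, one program would compute $\xi^O$ from every name of $\rho_m$ for infinitely many $m$. Follow this program by a fixed reduction $q^O\preceq\xi^O$ and then by the machine in (i). This gives a single $\Phi_e$ that outputs a witness for $z_m$ from every name of $\pi_m(\omega)$, for infinitely many $m$. Again this contradicts (ii).

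\textit{Limit computability.} Suppose that $r$ and $\zeta$ are computable. Then the finite sets $D_m$ can be computed from $m$, and $\Omega$ is an effectively closed subset of the cube $[-1,1]^{\N}$. The sets $U_{m,e}$ are uniformly effectively open. So the $t_{m,e}$ can be chosen uniformly computable, as weighted sums of bump functions on the enumerated basic open sets. The $a_j$ are then uniformly lower semicomputable, and the $b_j$ are uniformly upper semicomputable. As in the proof of Theorem~\ref{thm:fixed}, it suffices to impose \eqref{eq:solution} for $g\in\bigcup_M\Gamma_M$. The solutions thus form a nonempty effectively closed set. By compactness, it is semidecidable that this set misses a given closed rational box. With the halting problem as an oracle, we can therefore choose nested boxes that meet the set and shrink to a point $\omega^*$. This point is limit computable, and so are $P$ and $O_{\mathbf1}$.
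\end{proof}

Parts (a) and (b) remain true, with another constant, when $\xi^P$ is replaced by any optimal predictor for $\M^P$. They therefore apply to the very predictor studied in \cite{Kusum}, which has all of that paper's guarantees for computable incomplete models. Taking $\zeta=q^{O'}$ shows that $\M^P$ can be made to contain any prescribed reflective class $\M^{O'}$.

Part (d) shows that the additive constant in Corollary~\ref{cor:present} cannot in general be bounded in terms of the oracle and the dominance constant. Nothing similar happens when the object to be recovered is a binary sequence $\beta$. Suppose that $\rho\geq c\,\delta_\beta$, and fix an integer $N>1/c$. Assign to the strings $\sigma$ nested intervals of length $\rho(\sigma)$ in lexicographic order. Some multiple of $1/N$ lies in the interior of the interval of every prefix of $\beta$, and this number lets us compute $\beta$ from $\rho$. So $N$ fixed programs suffice for all such $\rho$.

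The two classes in the theorem are also indistinguishable by their simplest members.

\begin{corollary}
\label{cor:degrees}
There are limit computable reflective oracles $P$ and $O$ such that $\M^P\subsetneq\M^O$, while the two classes contain the same point masses and the same Bernoulli measures. The continuous degree of $q^P$ is strictly below that of $q^O$, the two compute the same binary sequences, and no Turing degree lies between them or equals either of them.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $r(n)=\lfloor\sqrt n\rfloor$ and $\zeta=0$, and let $O=O_{\mathbf1}$. We have $q^P\preceq q^O$, and the reverse reduction fails by \eqref{eq:class}. By Corollary~\ref{cor:present}, $\xi^P$ and $q^P$ have the same degree. The remaining claims follow from Proposition~\ref{prop:reals} with $\rho=\xi^P$, since a point mass or a Bernoulli measure belongs to a reflective class exactly when the oracle computes its sequence or its parameter.
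\end{proof}

Corollary~\ref{cor:present} and Theorem~\ref{thm:main} together show that, for a nondecreasing function $r:\N\to\N$, membership and regret $r$ imply presentation for all reflective oracles if and only if $r$ is bounded. We do not know whether \emph{every} reflective class has a member with sublinear regret that fails to present it.

\section{Appendix}

If the predictor need not belong to the class, the threshold at bounded regret is sharp for every oracle, at least among computable rates. The proof uses the familiar compactness method for cone avoidance, as in Dzhafarov and Jockusch \cite{DJ}. The statement is not vacuous, because $\xi^O$ is noncomputable by Proposition~\ref{prop:reals}(c).

\begin{proposition}[Predictors outside the class]
For every reflective oracle $O$ and every computable rate $r$, there is a predictor $\rho$ with $\rho(\sigma)\geq2^{-r(|\sigma|)-2}\xi^O(\sigma)$ for all $\sigma$, such that every measure in $H(\rho)\cap\M^O$ is computable.
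\end{proposition}

\begin{proof}
For $k\geq1$, let $n_k$ be least with $r(n_k)\geq2k$. Let $\Pi_k$ be the finite set of measures whose values on strings of length $n_k$ are multiples of $2^{-n_k-1}$ and which continue with fair bits. Rounding the values of $\xi^O/2$ at length $n_k$ up to such multiples gives total mass at most $1$. So there is $f\in\Pi=\prod_k\Pi_k$ with $f(k)\geq\xi^O/2$ on all strings of length at most $n_k$.

A \emph{trace} is a finite or infinite sequence of nonempty sets $L_k\subseteq\Pi_k$ with $|L_k|\leq k$. Given an infinite trace with $f(k)\in L_k$ for all $k$, put
\[
\rho=\sum_{k\geq1}\frac{2^{-k}}{|L_k|}\sum_{\eta\in L_k}\eta.
\]
If $k$ is least with $|\sigma|\leq n_k$, then $r(|\sigma|)\geq2k-2$, and
\[
\rho(\sigma)\geq\frac{2^{-k}}{2k}\xi^O(\sigma)\geq2^{-2k}\xi^O(\sigma)\geq2^{-r(|\sigma|)-2}\xi^O(\sigma).
\]
The trace computes a name of $\rho$. For a noncomputable $\nu\in\M^O$, let $E_\nu$ be the set of triples $(\sigma,a,b)$ with $a,b$ rational and $a<\nu(\sigma)<b$. This set is not c.e. If $\nu\in H(\rho)$, then $E_\nu$ is c.e.\ in the trace. It therefore suffices to build a trace from which no machine enumerates any of these countably many sets.

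A \emph{condition} is a finite trace $L_1,\dots,L_n$ together with a nonempty set $F\subseteq\Pi$ of size at most $n$. A trace \emph{obeys} the condition if it begins with $L_1,\dots,L_n$ and each later set $L_k$ contains $h(k)$ for all $h\in F$. Start with $L_1=\{f(1)\}$ and $F=\{f\}$. At each step we treat one machine $\Phi$ and one noncomputable $\nu\in\M^O$.

Let $s=|F|$. First lengthen the trace, obeying the current condition, by at least one set and until $n\geq2s$. Let $C$ be the set of triples $i$ with the following property: for all $h_1,\dots,h_s\in\Pi$, some finite trace obeying $(L_1,\dots,L_n;\{h_1,\dots,h_s\})$ makes $\Phi$ enumerate $i$. By compactness of $\Pi^s$, this holds exactly when traces of some bounded length suffice, and for each bound there are only finitely many cases to check. So $C$ is c.e., and hence $C\neq E_\nu$.

If some $i$ lies in $C\setminus E_\nu$, extend the trace, obeying the current condition, until $\Phi$ enumerates $i$. Otherwise some $i$ lies in $E_\nu\setminus C$. Add to $F$ functions $h_1,\dots,h_s$ that show $i\notin C$. Then $|F|\leq n$ still holds, and no trace obeying the new condition makes $\Phi$ enumerate $i$. In both cases $\Phi$ fails to enumerate $E_\nu$ from any trace obeying the new condition. The union of the finite traces obeys all the conditions, and so it is as required.
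\end{proof}

\end{document}
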